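\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Bs}{B_{\mathrm{simple}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The Cost of Upgrading a Cut Sketch to a Spectral Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all cuts of a weighted graph on $n$ vertices are known up to a factor $1\pm\delta$. We ask how much is missing if we want its Laplacian quadratic form up to a factor $1\pm\eps$. Few dimensions are missing: every $\delta$-cut approximation is an $\eps$-spectral approximation on a subspace of codimension $O(\delta n/\eps^2)$, and this is optimal. In particular, no further information is needed when $\delta\le\eps^2/(32n)$. Many bits are missing, however, once $\delta\ge n^{-1+\gamma}/\eps^2$ for a constant $\gamma>0$. The upgrade then takes $\Theta(n\log n/\eps^2)$ bits, the same order as a spectral sketch built from nothing. For simple graphs and $\eps\ge n^{-1/4}$, the accuracy at which the upgrade becomes free is instead $\delta=\Theta((\eps^2/n)^{2/3})$.
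\end{abstract}

\section{Introduction}
Let $G$ and $H$ be graphs on $n$ vertices with nonnegative edge weights. We say that $H$ is an $\eps$-spectral approximation of $G$ \cite{st} if
\begin{equation}\label{eqn:approx}
(1-\eps)x^TL_Gx\le x^TL_Hx\le(1+\eps)x^TL_Gx
\end{equation}
for all $x\in\R^n$, and an $\eps$-cut approximation \cite{bk} if this holds on $\{-1,1\}^n$. Replacing $x^TL_Hx$ by an arbitrary function $f(x)$ gives the notions of an {\em $\eps$-spectral sketch} and an {\em $\eps$-cut sketch} of $G$.

For polynomially bounded weights, the sparsifiers of \cite{bss} give sketches of both kinds with $O(n\log n/\eps^2)$ bits. Carlson, Kolla, Srivastava and Trevisan \cite{ckst}, improving on \cite{andoni}, proved that this is optimal for both kinds when $\eps=\omega(n^{-1/4})$. Their two lower bounds have the same cause: on a regular bipartite graph of degree well below $1/\eps^2$, either sketch reveals most of the edges. This suggests that the two sketches hold much the same information, and that a very accurate cut sketch should supply most of a spectral sketch. The following definition makes the question precise.

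\begin{definition}
For $g:\{-1,1\}^n\to\R$, let $\cG_\delta(g)$ be the set of weighted graphs of which $g$ is a $\delta$-cut sketch. The {\em upgrade cost} $B(n,\delta,\eps)$ is the least integer $b\ge0$ such that, for every $g$, some list of $2^b$ functions contains an $\eps$-spectral sketch of each graph in $\cG_\delta(g)$. We write $\Bs(n,\delta,\eps)$ for the same quantity when only the simple unweighted graphs in $\cG_\delta(g)$ must be covered.
\end{definition}

Thus $B$ is the number of bits one must store in order to answer all quadratic form queries, given unlimited free access to an arbitrary $\delta$-cut sketch.

We show that $B=0$ when $\delta n\le\eps^2/32$, and that once $\delta n/\eps^2$ exceeds a larger constant,
\begin{equation}\label{eqn:main}
\Omega\Big(\frac{n}{\eps^2}\log\big(1+\eps\sqrt{\delta n}\big)\Big)\le B(n,\delta,\eps)\le O\Big(\frac{n}{\eps^2}\min\{\delta n,\log n\}\Big)
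\end{equation}
(Theorems \ref{thm:ub} and \ref{thm:lb}). So the cost jumps from $0$ to $\Theta(n)$ at $\delta=\Theta(\eps^2/n)$, and it is $\Theta(n\log n/\eps^2)$ whenever $\delta\eps^2n\ge n^{\Omega(1)}$. For instance, if $\eps=n^{-o(1)}$ then a cut sketch with error $n^{-1.01}$ determines a spectral sketch, while one with error $n^{-0.99}$ saves at most a constant factor. The two sides of \eqref{eqn:main} need not match between these regimes; see Remark \ref{rem:gap}.

The situation is quite different if we count dimensions. For every $\delta$-cut approximation, \eqref{eqn:approx} holds on a subspace of codimension at most $6\delta n/\eps^2$, which is optimal up to the constant (Theorem \ref{thm:dim}). There is no logarithmic loss, and no assumption on degrees, weights or expansion. At $\delta=n^{-0.99}$ and constant $\eps$, only $O(n^{0.01})$ directions can be wrong, and yet correcting them takes $\Omega(n\log n)$ bits.

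For simple graphs and $\eps\ge n^{-1/4}$, the upgrade becomes free at $\delta=\Theta((\eps^2/n)^{2/3})$. It has the full cost $\Theta(n\log n/\eps^2)$ whenever $\delta^3\eps^4n\ge n^{\Omega(1)}$ (Theorem \ref{thm:simple}).

\subsection{Related Work}
Spielman and Teng \cite[Section 5.3]{st} showed that cut approximation does not imply spectral approximation, by adding one chord to a long thick cycle. The same gap separates thin trees from spectrally thin trees \cite{aog}. In the other direction, Bilu and Linial \cite{bl} deduce spectral bounds for regular graphs from discrepancy bounds, with a logarithmic loss.

Two quantitative separations are closest to ours. Chen, Shi and Trevisan \cite{cst} found graphs whose best cut sparsifiers have smaller error, by a constant factor, than their best spectral sparsifiers with equally many edges. For {\em linear} sketches of weighted graphs, cut sparsification takes $\widetilde O(n)$ measurements \cite{ckl}, whereas spectral sparsification takes $\widetilde\Theta(n^{6/5})$ \cite{ckl,ccy}. These results compare the two tasks performed separately. We know of no earlier study of the information needed for one task given a solution to the other.

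\subsection{Techniques}
The upper bounds start from Kirchhoff's classical formula for effective resistance in terms of spanning forests with two components. Each such forest defines a cut, so $\tr(L_G^+L_H)$ is a nonnegative combination of cuts of $H$. Applying this to both $(G,H)$ and $(H,G)$ bounds the mean of the relative eigenvalues and the mean of their reciprocals, which forces most of them close to $1$. Spielman and Woo \cite{sw} used the same trace to count large relative eigenvalues when $G$ is a tree.

The hard instances of \cite{ckst} cannot give our lower bound, because an accurate cut sketch nearly identifies them. We attach light edges to the ends of long heavy paths. As in the example of \cite{st}, such a path is expensive to cut but has small effective conductance. Cut queries therefore cannot tell which path a light edge meets, while real vectors can. The final step, from operator norm to Frobenius norm to a count of graphs, is the argument of \cite[Section 2]{ckst}.

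For simple graphs we work with the level sets of a single vector. A cut that registers any error must have $\Omega(1/\delta)$ edges, and these need $\Omega(1/\sqrt\delta)$ endpoints. The effect is to replace $n$ by $n\sqrt\delta$.

\subsection{Notation and Organization}
Throughout, $0<\delta\le1/2$ and $n^{-1/2}\le\eps\le1/25$. Logarithms $\lg$ and $\ln$ have bases $2$ and $e$. We write $E_G(x)=x^TL_Gx$, and $c_G(S)=E_G(1_S)$ for the weight of a cut. Any $G,H\in\cG_\delta(g)$ satisfy
\begin{equation}\label{eqn:pair}
|c_G(S)-c_H(S)|\le\delta\,(c_G(S)+c_H(S))\qquad\text{for all }S.
\end{equation}
In particular they have the same connected components. Likewise, two graphs with a common $\eps$-spectral sketch satisfy $|E_G-E_H|\le\eps(E_G+E_H)$.

If $G$ and $H$ have the same components, their {\em relative eigenvalues} $\lambda_1,\dots,\lambda_\nu>0$ are the eigenvalues of $L_G^{+/2}L_HL_G^{+/2}$ on the range of $L_G$. Here $\nu<n$ is the rank of $L_G$, and $L_G^{+/2}$ is the square root of its pseudoinverse. Exchanging $G$ and $H$ inverts the $\lambda_i$. Put $\dist(G,H)=\max_i|\ln\lambda_i|$. If $\dist(G,H)\le\eps/2$, then $E_H$ is an $\eps$-spectral sketch of $G$.

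Section 2 contains the upper bounds, Section 3 the lower bound, and Section 4 the results on simple graphs.

\section{Upper Bounds for Weighted Graphs}
This section proves two theorems, one counting dimensions and one counting bits.

\begin{theorem}\label{thm:dim}
If $H$ is a $\delta$-cut approximation of $G$, then \eqref{eqn:approx} holds on a subspace of codimension at most $6\delta n/\eps^2$. Whenever $\delta\le\eps^2\le\delta n/4$, there is such a pair for which codimension at least $\delta n/(8\eps^2)$ is necessary.
\end{theorem}

\begin{theorem}\label{thm:ub}
If $\delta n\le\eps^2/32$ then $B(n,\delta,\eps)=0$. In general,
$$B(n,\delta,\eps)=O\big(n\eps^{-2}\min\{\delta n,\lg n\}\big).$$
\end{theorem}

Both rest on one lemma.

\begin{lemma}[Rigidity of Relative Eigenvalues]\label{lem:rigid}
Suppose $\alpha\, c_G(S)\le c_H(S)\le\beta\, c_G(S)$ for all $S$, where $\alpha>0$. Then $\sum_i\lambda_i\le\beta\nu$ and $\sum_i1/\lambda_i\le\nu/\alpha$. Consequently,
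$$\sum_i\ln^2\lambda_i\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le\Big(\beta+\frac1\alpha-2\Big)\nu.$$
\end{lemma}
\begin{proof}
The graphs have the same components, and the hypothesis holds within each, so we may assume they are connected. For a forest $F$, let $w_G(F)$ be the product of its edge weights in $G$, and let $\tau(G)$ be the sum of $w_G(T)$ over spanning trees $T$. Kirchhoff's formula (see e.g.\ \cite[Section 2.1]{kkw}) states that the effective resistance $R_G(u,v)=(1_u-1_v)^TL_G^+(1_u-1_v)$ is
$$R_G(u,v)=\sum_F\frac{w_G(F)}{\tau(G)}\,|1_{S_F}(u)-1_{S_F}(v)|.$$
The sum is over spanning forests with exactly two components, and $S_F$ is the vertex set of one of them. Multiplying by the weight of $uv$ in $H$ and summing over pairs gives
\begin{equation}\label{eqn:trace}
\tr(L_G^+L_H)=\sum_F\frac{w_G(F)}{\tau(G)}\,c_H(S_F).
\end{equation}
This identity holds for every $H$, including $H=G$. Hence
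$$\sum_i\lambda_i=\tr(L_G^+L_H)\le\beta\tr(L_G^+L_G)=\beta\nu.$$
Exchanging $G$ and $H$ gives $\sum_i1/\lambda_i\le\nu/\alpha$. Finally,
$(\lambda-1)^2/\lambda=\lambda+1/\lambda-2=2\cosh(\ln\lambda)-2\ge\ln^2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
With $\alpha=1-\delta$ and $\beta=1+\delta$, the lemma gives $\sum_i(\lambda_i-1)^2/\lambda_i\le3\delta n$. An eigenvalue outside $[1-\eps,1+\eps]$ contributes at least $\eps^2/2$, so there are at most $6\delta n/\eps^2$ of them. The kernel of $L_G$ and the generalized eigenvectors of the remaining eigenvalues span the required subspace.

For the converse, take a path with $\ell=\lceil\eps^2/\delta\rceil$ edges of weight $1/\delta$, and one further vertex $u$. Join $u$ by a unit edge to one end of the path in $G$, and to the other end in $H$. A cut changes only if it separates the two ends. It then has weight at least $1/\delta$ and changes by $1$, so $H$ is a $\delta$-cut approximation of $G$.

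Since $L_H-L_G$ has rank two, at most two of the $\ell+1$ relative eigenvalues differ from $1$. The product of all of them is $\tau(H)/\tau(G)=1$ by the matrix-tree theorem. Their sum is $\sum_ew_H(e)R_G(e)=\ell+1+\delta\ell$. So the two are $\lambda>1$ and $1/\lambda$, where $(\lambda-1)^2/\lambda=\delta\ell\ge\eps^2$, and hence $\lambda>1+\eps$.

This pair has $\ell+2\le4\eps^2/\delta\le n$ vertices, so $n$ vertices accommodate at least $\delta n/(8\eps^2)$ disjoint copies. These give a subspace of that dimension on whose nonzero vectors \eqref{eqn:approx} fails. Every subspace of smaller codimension contains one of these vectors.
\end{proof}

For Theorem \ref{thm:ub} we quote two results.

\begin{theorem}[\cite{bss}]\label{thm:bss}
For $0<\eta<1$, every weighted graph on $n$ vertices has an $\eta$-spectral approximation with $O(n/\eta^2)$ edges.
\end{theorem}

\begin{theorem}[{\cite[Theorem II.13]{ds}}]\label{thm:ds}
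For $N\ge\nu$ and $t>0$, with probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times\nu$ matrix of independent standard Gaussians are within $\sqrt\nu+t$ of $\sqrt N$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Fix $g$ with $\cG_\delta(g)$ nonempty. By \eqref{eqn:pair}, Lemma \ref{lem:rigid} applies to any two graphs in this set with $\beta=1/\alpha=(1+\delta)/(1-\delta)$, giving
\begin{equation}\label{eqn:class}
\dist(G,H)^2\le\sum_i(\lambda_i+1/\lambda_i-2)\le8\delta n.
\end{equation}
If $\delta n\le\eps^2/32$, all distances are at most $\eps/2$, and the quadratic form of any one member is a sketch of them all. Assume from now on that $\delta n>\eps^2/32$.

\medskip\noindent{\em The bound $O(\delta n^2/\eps^2)$.} We use Fano's method. Let $H_1,\dots,H_M\in\cG_\delta(g)$ have pairwise distances greater than $\eps/2$. It suffices to bound $\lg M$, since the quadratic forms of a maximal such family are a valid list.

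Let $P_j$ be the law of $N$ independent centered Gaussian vectors $\xi_1,\dots,\xi_N$ with covariance $L_{H_j}^+$. All these vectors lie in the common range of the Laplacians. Let $A_j$ be the event
$$e^{-\eps/4}L_{H_j}^+\preceq\frac1N\sum_{k=1}^N\xi_k\xi_k^T\preceq e^{\eps/4}L_{H_j}^+.$$
By Theorem \ref{thm:ds} with $t=2$, some $N=O(n/\eps^2)$ gives $P_j(A_j)\ge1/2$ for all $j$. The separation of the $H_j$ makes these events disjoint, so $P_1(A_j)\le1/M$ for some $j$. Data processing for the Kullback--Leibler divergence yields
$$D(P_j\|P_1)\ge P_j(A_j)\ln\frac1{P_1(A_j)}-\ln2\ge\frac12\ln M-\ln2.$$
On the other hand, in terms of the relative eigenvalues of the pair $(H_j,H_1)$,
$$D(P_j\|P_1)=\frac N2\sum_i(\lambda_i-1-\ln\lambda_i)\le4\delta nN,$$
by \eqref{eqn:class} and $-\ln\lambda\le1/\lambda-1$. Hence $\lg M=O(\delta n^2/\eps^2)$.

\medskip\noindent{\em The bound $O(n\lg n/\eps^2)$.} Given $G\in\cG_\delta(g)$, take $H$ from Theorem \ref{thm:bss} with $\eta=\eps/4$. The weights of $H$ are arbitrary reals, so we use $g$ to supply their scale. For an edge $uv$ of $H$, let $k_{uv}$ be the weight of a minimum $u$--$v$ cut in $H$, and let $g_{uv}=\min\{g(x)/4:x_u\ne x_v\}$. Then $k_{uv}/3\le g_{uv}\le2k_{uv}$.

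Round $w_H(uv)$ down to a multiple of $\theta g_{uv}$, where $\theta=\eps/(4n^5)$. Since $w_H(uv)\le k_{uv}$, the multiplier is at most $3/\theta$. Given $g$, each rounded edge is therefore described by $O(\lg n)$ bits.

Some $u$--$v$ path in $H$ has all weights at least $k_{uv}/n^2$. Otherwise the vertices reachable from $u$ by such edges would define a $u$--$v$ cut of weight less than $k_{uv}$. Cauchy--Schwarz along this path gives $k_{uv}(x_u-x_v)^2\le n^3E_H(x)$. Rounding all the edges thus lowers $E_H(x)$ by at most $(n^2/2)\cdot2\theta n^3E_H(x)=(\eps/4)E_H(x)$, and the result is an $\eps$-spectral sketch of $G$.
\end{proof}

\begin{remark}
For connected graphs, Lemma \ref{lem:rigid} and the AM--GM inequality give $\alpha^{n-1}\le\tau(H)/\tau(G)\le\beta^{n-1}$. So a cut approximation carries the same guarantee on the number of spanning trees as a spectral approximation with the same error.
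\end{remark}

\section{Lower Bound for Weighted Graphs}
We now prove the left side of \eqref{eqn:main}.

\begin{theorem}\label{thm:lb}
If $\delta n\ge2^{18}\eps^2$, then
$$B(n,\delta,\eps)\ge\frac{n}{2^{15}\eps^2}\ln\big(1+\eps\sqrt{\delta n}\big).$$
\end{theorem}

The construction has integer parameters $d,r,s\ge1$ and $q,\ell\ge2$, and a weight $w>0$. This section needs only $s=1$; Section 4 will take $w=1$ and $s$ large.

The {\em skeleton} $Q$ has $dq$ {\em legs}, indexed by $[d]\times[q]$. Each leg consists of layers $0,1,\dots,\ell$, and each layer has $s$ vertices numbered $1,\dots,s$. Layer $0$, the {\em hub}, is shared by all legs, which are otherwise disjoint. Consecutive layers are joined by a complete bipartite graph with edge weight $w$. Vertices in layer $\ell$ are called {\em ends}.

We add a set $U=[q]\times[r]\times[s]$ of $m=qrs$ {\em free} vertices. For each $(a,j,p)\in[d]\times[r]\times[s]$, choose a permutation $\pi$ of $[q]$, and join each free vertex $(i,j,p)$ by a unit edge to end number $p$ of leg $(a,\pi(i))$. Every free vertex then has degree $d$, and every end has $r$ free neighbors. We require
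\begin{equation}\label{eqn:size}
s(1+dq\ell)+m\le n,
\end{equation}
and attach any leftover vertices as leaves to the first hub vertex by unit edges. Let $\cF$ be the family of graphs obtained from all choices of permutations. Since $q!\ge q^{q/2}$,
\begin{equation}\label{eqn:many}
|\cF|=(q!)^{drs}\ge q^{dm/2}.
\end{equation}

\begin{lemma}[A Common Cut Sketch]\label{lem:common}
If $r\le\delta sw$, then $\cF\subseteq\cG_\delta(g)$ for some $g$.
\end{lemma}
\begin{proof}
For an end $v$, let $h(v)$ be the hub vertex with the same number. Given $G\in\cF$, replace every edge $uv$ with $u\in U$ by $uh(v)$, adding the weights of parallel edges. The resulting graph $G_0$ does not depend on $G$, and
$$|c_G(S)-c_{G_0}(S)|\le r\sum_{\text{ends }v}|1_S(v)-1_S(h(v))|.$$
Connect each $v$ to $h(v)$ by a path along its leg, using an independent uniformly random vertex in each of layers $1,\dots,\ell-1$. The expected number of these paths through any edge of $Q$ is $1/s$. A path whose endpoints are separated by $S$ must use a cut edge, so the sum above is at most $c_Q(S)/(sw)$. Therefore $|c_G(S)-c_{G_0}(S)|\le\delta c_Q(S)\le\delta c_G(S)$, and we may take $g$ to be the restriction of $E_{G_0}$ to $\{-1,1\}^n$.
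\end{proof}

\begin{lemma}[Many Spectral Sketches]\label{lem:count}
Let $W=sw/(r\ell)$, and suppose $\eps^2d(1+W)\le1/256$. Then any list containing an $\eps$-spectral sketch of every graph in $\cF$ has at least $q^{dm/4}$ members.
\end{lemma}
\begin{proof}
For $G\in\cF$, let $A_G$ be the $m\times dq$ zero-one matrix recording which legs each free vertex meets. Given $y\in\R^{dq}$ and $z\in\R^U$, let $x$ equal $z$ on $U$, equal $ty_b/\ell$ on layer $t$ of leg $b$, and equal $0$ on the leftover vertices. Leg $b$ contributes $ws^2y_b^2/\ell=rsWy_b^2$ to the quadratic form. The rows of $A_G$ sum to $d$ and its columns sum to $rs$, so
$$E_G(x)=rs(1+W)\|y\|^2+d\|z\|^2-2z^TA_Gy.$$
Scale $y$ and $z$ so that the first two terms both equal $1$. Cauchy--Schwarz gives $|z^TA_Gy|^2\le d\|z\|^2\cdot rs\|y\|^2\le1$, so $E_G(x)\le4$.

If $G,H\in\cF$ have a common $\eps$-spectral sketch, it follows that
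$$2|z^T(A_G-A_H)y|=|E_G(x)-E_H(x)|\le8\eps.$$
The directions of $y$ and $z$ were arbitrary, so $\|A_G-A_H\|^2\le16\eps^2drs(1+W)$. This matrix has only $dq$ columns, whence
$$\|A_G-A_H\|_F^2\le dq\,\|A_G-A_H\|^2\le16\eps^2d(1+W)\cdot dm\le dm/16.$$

A graph in $\cF$ is determined by a word in $[q]^{U\times[d]}$, whose $(u,a)$ entry says which leg in $\{a\}\times[q]$ meets $u$. Each position at which the words of $G$ and $H$ differ adds $2$ to the squared Frobenius norm, so there are at most $dm/32$ such positions. The binary entropy of $1/32$ is less than $0.21$. Hence a single function is a sketch of at most
$$\sum_{k\le dm/32}\binom{dm}{k}q^k\le2^{0.21dm}q^{dm/32}\le q^{dm/4}$$
graphs in $\cF$. Comparison with \eqref{eqn:many} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Put $t=\eps\sqrt{\delta n}$, and choose
$$d=\Big\lfloor\frac{\min\{1,t\}}{512\eps^2}\Big\rfloor,\quad q=\lfloor2+t\rfloor,\quad\ell=\Big\lfloor\frac n{3dq}\Big\rfloor,\quad r=\Big\lfloor\frac n{3q}\Big\rfloor,\quad s=1,\quad w=\frac r\delta.$$
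We have $d\ge1$ because $\eps\le1/25$ and $t\ge512\eps^2$. From $q\le3\max\{1,t\}$ and $\eps\ge n^{-1/2}$ we get
$$dq\le\frac{3t}{512\eps^2}\le\frac{3n}{512},\qquad d^2q\le\frac{3t^2}{512^2\eps^4}=\frac{3\delta n}{512^2\eps^2}.$$
The first inequality gives $\ell\ge\max\{2,n/(6dq)\}$ and $m=qr\ge n/6$. Condition \eqref{eqn:size} holds because its left side is at most $1+2n/3$. Since $W=1/(\delta\ell)$, the second inequality gives
$$\eps^2d(1+W)\le\frac1{512}+\frac{6\eps^2d^2q}{\delta n}\le\frac1{512}+\frac{18}{512^2}\le\frac1{256}.$$
Lemmas \ref{lem:common} and \ref{lem:count} now yield
$$B(n,\delta,\eps)\ge\frac{dm}4\lg q\ge\frac{n\min\{1,t\}\lg q}{24\cdot1024\,\eps^2}.$$
Finally, $\min\{1,t\}\lg q\ge\ln(1+t)$, because $q\ge\max\{2,1+t\}$.
\end{proof}

\begin{remark}
When $s=1$, the graph $G_0$ is a tree. So for $\delta\eps^2n\ge n^{\Omega(1)}$, the spectral lower bound $\Omega(n\log n/\eps^2)$ holds even among graphs that are all $\delta$-cut approximated by one fixed tree. These graphs use only two edge weights, with polynomially bounded ratio.
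\end{remark}

\section{Bounds for Simple Graphs}
For simple graphs the quantity $\delta^{3/2}n$ replaces $\delta n$ in deciding whether the upgrade is free.

\begin{theorem}\label{thm:simple}
\leavevmode
\begin{enumerate}
\item If $\delta^{3/2}n\le10^{-4}\eps^2$, then $\Bs(n,\delta,\eps)=0$.
\item If $\delta^{3/2}n\ge10^3\eps^2$ and $\eps\ge n^{-1/4}$, then $\Bs(n,\delta,\eps)>0$.
\item If $\delta^3\eps^4n\ge1$, then $\Bs(n,\delta,\eps)\ge2^{-15}n\eps^{-2}\lg(2\delta^3\eps^4n)$.
\end{enumerate}
\end{theorem}

The first part needs a second rigidity lemma.

\begin{lemma}[Rigidity for Simple Graphs]\label{lem:simple}
If simple graphs $G$ and $H$ satisfy \eqref{eqn:pair}, then for all $x\in\R^n$,
$$|E_G(x)-E_H(x)|\le31\sqrt{\delta^{3/2}n}\,\big(E_G(x)+E_H(x)\big).$$
\end{lemma}
\begin{proof}
Let $K=G+H$, a multigraph with multiplicities at most $2$. Regard each edge $e=uv$ as the interval between $x_u$ and $x_v$, of length $|e|$. Put $E=E_K(x)=\sum_{e\in K}|e|^2$. Below, $t$ and $t'$ range over the reals that are not coordinates of $x$.

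Let $K(t,t')$ count the edges of $K$ containing both $t$ and $t'$, and let $c(t)=K(t,t)$. Let $\Delta(t,t')$ be the corresponding count for $G$ minus that for $H$. Then
$$E_G(x)-E_H(x)=\iint\Delta(t,t')\,dt'\,dt,\qquad|\Delta(t,t')|\le K(t,t').$$
For $t<t'$, the edges in question join $S=\{v:x_v<t\}$ to $S'=\{v:x_v>t'\}$. In $G$ their number is $\frac12(c_G(S)+c_G(S')-c_G(S\cup S'))$, and similarly in $H$. Applying \eqref{eqn:pair} to these three cuts, and using $c_K(S\cup S')\le c_K(S)+c_K(S')$, gives
$$|\Delta(t,t')|\le\delta\,(c(t)+c(t')).$$
Call $t$ {\em heavy} if $c(t)\ge1/(2\delta)$. Since $\Delta(t,t')$ is an integer, it vanishes unless $t$ or $t'$ is heavy. By symmetry we may integrate over $c(t')\le c(t)$ at the cost of a factor $2$, so
\begin{equation}\label{eqn:heavy}
|E_G(x)-E_H(x)|\le2\int_{t\text{ heavy}}\int\min\{2\delta c(t),K(t,t')\}\,dt'\,dt.
\end{equation}

Let $\rho(t)$ be the mean length of the edges of $K$ containing $t$ (zero if there are none), so that $\int c(t)\rho(t)\,dt=E$. For $\theta>0$, let $Z_\theta$ be the set of heavy $t$ with $\rho(t)<\theta$. We claim that its Lebesgue measure satisfies
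\begin{equation}\label{eqn:Z}
|Z_\theta|\le8\theta n\sqrt{2\delta}.
\end{equation}
Indeed, if $t\in Z_\theta$, then by Markov's inequality at least $1/(4\delta)$ edges containing $t$ have length at most $2\theta$. If $k$ vertices have values in $[t-2\theta,t+2\theta]$, there are at most $2(k/2)^2$ such edges. Hence $k\ge1/\sqrt{2\delta}$. So a subset of $Z_\theta$ with pairwise distances greater than $4\theta$ has at most $n\sqrt{2\delta}$ points. The intervals of radius $4\theta$ around a maximal such subset cover $Z_\theta$, proving \eqref{eqn:Z}.

Let $M=\sqrt n\,\delta^{-1/4}$. Splitting according to whether $|t'-t|\le M\rho(t)$ bounds the inner integral in \eqref{eqn:heavy} by
$$4\delta M\,c(t)\rho(t)+\sum_{e\ni t:\ |e|>M\rho(t)}|e|.$$
An edge $e$ occurs in this sum only for $t\in Z_{|e|/M}$. Integrating over heavy $t$ and using \eqref{eqn:Z}, we obtain
$$|E_G(x)-E_H(x)|\le8\delta ME+2\sum_{e\in K}|e|\cdot\frac{8|e|\,n\sqrt{2\delta}}M=(8+16\sqrt2)\sqrt{\delta^{3/2}n}\;E,$$
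and $8+16\sqrt2<31$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
(1) By Lemma \ref{lem:simple}, any two simple graphs in $\cG_\delta(g)$ satisfy $|E_G-E_H|\le(\eps/3)(E_G+E_H)$. This implies $|E_G-E_H|\le\eps E_G$, so one quadratic form serves for all of them.

\medskip
(2) We modify the example of \cite{st}. The hypotheses imply $\delta\ge100/n$. Let $s=\lceil\delta^{-1/2}\rceil$ and $h=\lfloor n/(2s)\rfloor$, so that $s^2\le4/\delta\le n/25$ and $h\ge n/(4s)$. Take $2s+h-1$ layers of $s$ vertices each, with consecutive layers completely joined. Join a vertex $v_0$ to every vertex of the first $s$ layers, and a vertex $v_1$ to every vertex of the last $s$ layers. Add a vertex $u$, adjacent to $v_0$ in $G$ and to $v_1$ in $H$. This uses at most $n$ vertices; leave the others isolated.

There is a flow of value $s^2$ from $v_0$ to $v_1$ with at most one unit per edge: saturate the edges from $v_0$ and $v_1$ to the layers, and spread the flow evenly between consecutive layers. So every cut separating $v_0$ from $v_1$ has at least $s^2\ge1/\delta$ edges. Only these cuts differ between $G$ and $H$, and they differ by $1$. Thus the restriction of $E_G$ to $\{-1,1\}^n$ is a $\delta$-cut sketch of both graphs.

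Let $x$ be $0$ on $v_0$ and the first $s$ layers, be $1$ on $v_1$ and the last $s$ layers, and increase in $h$ equal steps between them. The edges not at $u$ contribute $\sigma=s^2/h\le32/(\delta^{3/2}n)$ to the quadratic form. Setting $x_u=-\sqrt\sigma$ gives
$$\frac{E_H(x)}{E_G(x)}=\frac{\sigma+(1+\sqrt\sigma)^2}{2\sigma}\ge1+\frac1{\sqrt\sigma}\ge1+5\eps>\frac{1+\eps}{1-\eps}.$$
Hence $G$ and $H$ have no common $\eps$-spectral sketch.

\medskip
(3) Use the construction of Section 3 with
$$w=1,\quad\ell=\lceil1/\delta\rceil,\quad d=\Big\lfloor\frac1{512\eps^2}\Big\rfloor,\quad r=d\ell,\quad s=d\ell^2,\quad q=\Big\lfloor\frac n{3d^2\ell^3}\Big\rfloor.$$
All graphs in $\cF$ are simple. Since $\ell\le2/\delta$, we have $q\ge\lfloor10^4\delta^3\eps^4n\rfloor\ge2\delta^3\eps^4n\ge2$. Thus $m=qd^2\ell^3$ lies in $[n/6,n/3]$, and the left side of \eqref{eqn:size} is $s+2m\le3m\le n$. Moreover $r/s=1/\ell\le\delta$ and $W=1$. Lemmas \ref{lem:common} and \ref{lem:count} therefore apply and give
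$$\Bs(n,\delta,\eps)\ge\frac{dm}4\lg q\ge\frac{n}{2^{15}\eps^2}\lg(2\delta^3\eps^4n),$$
which completes the proof.
\end{proof}

\begin{remark}\label{rem:gap}
Two intermediate ranges remain open. For weighted graphs, we have not determined the order of $B$ throughout the range where $\delta n/\eps^2\to\infty$ and $\delta\eps^2n\le n^{o(1)}$. We conjecture that the lower bound in \eqref{eqn:main} is tight there. For simple graphs and constant $\eps$, we do not know how the cost grows between $\delta=n^{-2/3}$ and $\delta=n^{-1/3+o(1)}$.
\end{remark}

\end{document}
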